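\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}_K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Safety Error Bounds for Partially Observable Stochastic Hybrid Systems:
A Short Proof with Corrected Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability with which a controller can keep a stochastic hybrid system
safe from noisy measurements is usually computed on an approximate model.
Lesser and Oishi bounded the resulting error for a finite state approximation
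and for a Gaussian mixture approximation. We derive bounds for both from one
backward induction, which compares two unnormalized dynamic programs at two
different information states. The setting is theirs: a finite horizon, finitely
many inputs, a compact safe set, switched affine dynamics, nondegenerate
Gaussian noise, and Lipschitz mode transition probabilities. For the finite
state approximation, the error in the safety probability is at most $NL\delta$,
where $N$ is the horizon, $\delta$ is the cell diameter and $L$ is explicit. At
later times the error in the information state is added. We bound this term too,
and the bound depends on how the states are normalized. Examples show that the
constants originally stated cannot hold in general. For the mixture, the error
is at most of first order in the $L^1$ error of the approximate indicator
function.
\end{abstract}

\section{Introduction}

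A controller that is responsible for safety rarely sees the state it must
protect. Its designer certifies it by computing, from a model of the dynamics
and the sensors, the probability that the state stays in a safe set. When the
state has a continuous component, that computation is carried out on an
approximation, and the certificate is only as reliable as the bound on the
approximation error.

For fully observed stochastic hybrid systems, the safety probability solves a
dynamic program \cite{Abate08}, and the error caused by gridding is well
understood \cite{Abate10}, \cite{Soudjani13}. For a partially observable discrete
time stochastic hybrid system (PODTSHS), the dynamic program runs over an
information state \cite{Ding13}, \cite{LO14}. Lesser and Oishi \cite{LO} proved
that gridding the safe set changes its value by an amount of the order of the
cell diameter. This result, \cite[Thm.~2]{LO}, is our main subject. Their proof
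represents the value by $\alpha$-functions, builds auxiliary $\alpha$-functions
with matching policy trees, and estimates Gaussian integrals by splitting them
into a central part and a tail. A second chain of lemmas treats a Gaussian
mixture approximation \cite[Thm.~4]{LO}.

Model error has also been studied for general partially observable Markov
decision processes (POMDPs); see, e.g., \cite{Ross09}. The shortest route we know
in that literature is the simulation lemma \cite{Kearns02}, whose POMDP version
compares the trajectory laws of two models under each policy
\cite[Lemma~E.1]{Lee23}. For discounted costs, Kara, Bayraktar and Y\"uksel
\cite{Kara24} analyze a quantized hidden state policy by policy, and Demirci,
Kara and Y\"uksel \cite{Demirci25} compare the transition kernels of the
normalized filters. Both allow less regular transition kernels than we do. The
closest antecedent of our method is the work of Krishnamurthy on finite state
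POMDPs, which removes the normalization from Bellman's equation by homogeneity
\cite[Sec.~IV]{Krish17} and bounds the sensitivity of the cost to a misspecified
model \cite[Thm.~7]{Krish12}. We borrow the homogeneity argument, and we take
from \cite{LO} the representation of the finite model by densities.

This paper makes three contributions. First, we prove a form of the simulation
lemma in which the kernel and the information state are perturbed together, and
the perturbed ones may be signed. With this hypothesis the induction closes in
one step, directly on the recursion that defines the value. The comparison
involves no policy, trajectory law, $\alpha$-function or normalized filter.
Second, we obtain the error bounds for both approximations, at every time, by
substituting two kernels into this lemma. Third, we correct the constants. As
printed, \cite[Thm.~2]{LO} is false in general, so what we prove is a corrected
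statement. We give conditions under which it implies the bound derived in
\cite{LO}, and examples where the printed bound fails. All references to
\cite{LO} are to the arXiv version. Its results on point-based iteration and
discretized observations are not treated here.

Section \ref{sec:back} fixes the model, and Section \ref{sec:main} states the
comparison lemma and the two error bounds. Section \ref{sec:const} compares
constants, and Section \ref{sec:conc} concludes. The proofs are collected in the
Appendix.

\section{Background}\label{sec:back}

\subsection{Notation}

Integrals over a hybrid space include the sum over its discrete component. We
write $\|\cdot\|_1$ for the $L^1$ norm and $\|\cdot\|$ for the Euclidean norm and
its operator norm. The Gaussian density with mean $a$ and covariance
$\mathcal P$ is $\phi(\cdot\,;a,\mathcal P)$, and $\phi(t)$ is the standard
density on $\mathbb R$.

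\subsection{PODTSHS Model}

\begin{definition}
A PODTSHS $\mathcal H$ has states $s=(x,q)\in\sS=\mathbb R^m\times\mathcal Q$ with
$N_q$ modes, a finite input set $\sU$, and observations
$y=(y^x,y^q)\in\sY=\mathbb R^l\times\sY^q$ with $\sY^q$ finite. Its transition,
observation and initial densities are
\begin{align*}
\tau(s'|s,u)&=T_q(q'|s,u)\,\phi(x';A(q')x+g(q',u),\sV),\\
\gamma(y|s)&=Y_q(y^q|q)\,\phi(y^x;C(q)x,\sW),\\
\rho(s)&=R_q(q)\,\phi(x;\bar x,\mathcal P_0),
\end{align*}
where $T_q$, $Y_q$, $R_q$ are probability mass functions, $T_q$ is Lipschitz in
$x$, and the covariances are positive definite.
\end{definition}

The peak values of the three Gaussian factors are $\phi_v^*$, $\phi_w^*$ and
$\phi_0^*$, respectively. Let $h_q$, $h_x$ and $h_y$ be Lipschitz constants in
$x$, uniform in the other arguments, for $T_q$ and for the Gaussian factors of
$\tau$ and $\gamma$. The last two are $h_x^{(2)}$ and $h_y^{(2)}$ in \cite{LO}.
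A policy $\pi$ chooses $u_n$ as a measurable function of $y_1,\dots,y_n$.

\subsection{Safety Problem}

Let $K=\bigcup_qK_q\times\{q\}$ be compact, and let $\lambda$ be the largest
Lebesgue measure of the sets $K_q$. The maximal safety probability is
$p^N_{\rm safe}=\sup_\pi\mathbb P^\pi[s_0,\dots,s_N\in K]$. The information state
starts from $\sigma_0=\rho$ and evolves as
$\sigma_{i+1}=\Phi_{y_{i+1},u_i}\sigma_i$, where
\begin{equation}\label{eq:Phi}
(\Phi_{y,u}\sigma)(s')=\frac{\gamma(y|s')}{p(y|\sigma,u)}
\int_K\tau(s'|s,u)\sigma(s)\,ds
\end{equation}
and $p>0$ is a normalizer. The value functions are
\begin{equation}\label{eq:V}
V_N^*(\sigma)=\int_K\sigma\,ds,\qquad
V_n^*(\sigma)=\max_{u\in\sU}\int_\sY V_{n+1}^*(\Phi_{y,u}\sigma)\,
p(y|\sigma,u)\,dy,
\end{equation}
with observations of zero likelihood omitted. It is known that
$V_0^*(\rho)=p^N_{\rm safe}$ \cite{LO14}; the Appendix includes the short
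argument.

\begin{prob}
Bound the change in $V_n^*$, and hence in $p^N_{\rm safe}$, when $K$ is replaced
by a grid or $\ind$ is replaced by a Gaussian mixture.
\end{prob}

\section{Reformulation without Normalization}\label{sec:main}

\subsection{Comparison of Two Dynamic Programs}

A \emph{kernel} is a real measurable function $k(y,s'|s,u)$ for which
$\|k\|_*=\sup_{s,u}\iint|k|\,ds'\,dy$ is finite. For $\mu\in L^1(\sS)$, put
$(\Psi_{y,u}\mu)(s')=\int k(y,s'|s,u)\mu(s)\,ds$ and
\begin{equation}\label{eq:J}
J_N(\mu)=\int_\sS\mu\,ds,\qquad
J_n(\mu)=\max_{u\in\sU}\int_\sY J_{n+1}(\Psi_{y,u}\mu)\,dy .
\end{equation}
A second kernel $\hat k$ defines $\hat\Psi$ and $\hat J_n$ in the same way.

\begin{lem}\label{lem:comp}
Suppose $\|k\|_*\le1$, $\|\hat k\|_*\le b$ and $\|k-\hat k\|_*\le\eps$. For all
$0\le n\le N$ and all $\mu,\hat\mu\in L^1(\sS)$,
\begin{equation*}
|J_n(\mu)-\hat J_n(\hat\mu)|\le b^{N-n}\|\mu-\hat\mu\|_1
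+\eps\|\mu\|_1\sum_{j=0}^{N-n-1}b^j .
\end{equation*}
\end{lem}

From now on $k$ is the kernel of one safe step of $\mathcal H$,
\begin{equation*}
k(y,s'|s,u)=\ind(s')\,\gamma(y|s')\,\tau(s'|s,u),
\end{equation*}
and each approximation is a choice of $\hat k$.

\subsection{Finite State Approximation}

Partition each $K_q$ into finitely many Borel cells, and let $\delta$ be the
largest cell diameter. Choose a point $z$ in each cell. Write $K_\delta$ for the
set of these points, $\Xi(z)$ for the cell of $z$, and $\xi$ for the map that
sends $\Xi(z)$ to $z$. We set $\xi(s)=s$ outside $K$. The cell masses of a density
$\sigma$ are $[\sigma](z)=\int_{\Xi(z)}\sigma\,ds$.

\begin{definition}
The finite state approximation has states $K_\delta$ and one absorbing unsafe
state. On $K_\delta$ its initial law is $[\rho]$, its transition probabilities
are $\tau_\delta(\cdot|z,u)=[\tau(\cdot|z,u)]$, and its observation density is
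$\gamma(y|z)$. The remaining mass goes to the unsafe state.
\end{definition}

Its maximal safety probability is $p^N_{{\rm safe},\delta}$. Its information
states $\sigma_{i,\delta}$ and values $V^*_{n,\delta}$ are given by
\eqref{eq:Phi} and \eqref{eq:V}, with $\tau_\delta$ for $\tau$, sums over
$K_\delta$ for integrals over $K$, and a normalizer $\hat p$. The corresponding
kernel is
\begin{equation}\label{eq:khat}
\hat k(y,s'|s,u)=\ind(s')\,\gamma(y|\xi(s'))\,\tau(s'|\xi(s),u).
\end{equation}
Indeed, $\xi$ is constant on cells, so every $\mu$ supported in $K$ satisfies
\begin{equation}\label{eq:cells}
[\hat\Psi_{y,u}\mu](z')=\gamma(y|z')\sum_{z\in K_\delta}
\tau_\delta(z'|z,u)\,[\mu](z).
\end{equation}
We measure the effect of rounding by $\eps=\eps_\tau+\eps_\gamma$, where
\begin{equation*}
\eps_\tau=\sup_{s,u}\|\tau(\cdot|s,u)-\tau(\cdot|\xi(s),u)\|_1,\qquad
\eps_\gamma=\sup_s\|\gamma(\cdot|s)-\gamma(\cdot|\xi(s))\|_1 .
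\end{equation*}

We first compare the information states, which matters only at times $n\ge1$.
Fix a history of inputs and observations, and let $p_i$ and $\hat p_i$ be the
normalizers used in step $i$. Define $\hat\sigma_i$ like $\sigma_i$, but with
$\hat p_i$ and the rounded densities $\gamma(y|\xi(s'))$ and $\tau(s'|\xi(s),u)$.
By \eqref{eq:cells}, $\sigma_{i,\delta}=[\hat\sigma_i]$. Put
\begin{gather*}
E_n=\|\ind(\sigma_n-\hat\sigma_n)\|_1,\qquad
r_i=\min\{1/p_i,1/\hat p_i\},\qquad \kappa=\min\{1,\lambda\phi_v^*\},\\
c=\phi_v^*h_y+\phi_w^*h_x+\phi_w^*\phi_v^*h_q,\qquad
w_i=r_i\prod_{j=i+1}^{n-1}\kappa\phi_w^*r_j,\qquad
\eta_n^\sigma=c\sum_{i=0}^{n-1}w_i .
\end{gather*}

\begin{lem}\label{lem:filter}
(a) For any normalizers under which all $\sigma_i$ and $\hat\sigma_i$ have mass at
most one on $K$,
\begin{equation*}
E_n\le N_q\lambda\eta_n^\sigma\delta+\sum_{i=0}^{n-1}w_i|p_i-\hat p_i| .
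\end{equation*}
(b) If $p_i$ and $\hat p_i$ are the conditional densities of $y_{i+1}$ given the
past, in $\mathcal H$ and in the system on $\sS$ with the rounded densities, then
\begin{equation*}
E_n\le(2h_y\delta+\phi_w^*\eps_\tau)\sum_{i=0}^{n-1}r_i
\prod_{j=i+1}^{n-1}\phi_w^*r_j .
\end{equation*}
\end{lem}

There are two cases because \cite{LO} gives no observation law for the unsafe
state, and so does not determine $\hat p_i$. The proof there takes a single
factor $r_i$ out of both updates, which amounts to case (a) with $p_i=\hat p_i$.
Case (b) covers separate Bayesian normalization.

\begin{lem}\label{lem:gauss}
Let $a_v=\max_q\|\sV^{-1/2}A(q)\|$ and $a_w=\max_q\|\sW^{-1/2}C(q)\|$. Then
$\eps_\tau\le(N_qh_q+\sqrt{2/\pi}\,a_v)\delta$ and
$\eps_\gamma\le\sqrt{2/\pi}\,a_w\delta$. Hence $\eps\le L\delta$ with
\begin{equation*}
L=N_qh_q+\sqrt{2/\pi}\,(a_v+a_w).
\end{equation*}
\end{lem}

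\begin{thm}\label{thm:main}
For all $0\le n\le N$ and all nonnegative $\sigma,\hat\sigma\in L^1(\sS)$,
\begin{equation}\label{eq:main}
|V_n^*(\sigma)-V_{n,\delta}^*([\hat\sigma])|
\le\|\ind(\sigma-\hat\sigma)\|_1+(N-n)\,\eps\,\|\ind\sigma\|_1 .
\end{equation}
In either case of Lemma \ref{lem:filter}, the error at
$(\sigma_n,\sigma_{n,\delta})$ is therefore at most $E_n+(N-n)\eps$. In case (a)
with $p_i=\hat p_i$ this gives
\begin{equation}\label{eq:time}
|V_n^*(\sigma_n)-V_{n,\delta}^*(\sigma_{n,\delta})|
\le\big[N_q\lambda\eta_n^\sigma+(N-n)L\big]\delta .
\end{equation}
Whatever the normalizers, the safety probabilities satisfy
\begin{equation}\label{eq:zero}
|p^N_{\rm safe}-p^N_{{\rm safe},\delta}|\le N\eps\le NL\delta .
\end{equation}
\end{thm}

In case (b), $r_i\le1/p_i$ and $p_i$ does not depend on the grid. The error is
then $O(\delta)$ along each fixed history.

\begin{remark}
Inequality \eqref{eq:main} and the bound $N\eps$ hold for arbitrary transition
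and observation densities. The proof of Lemma \ref{lem:comp} is also unchanged if
each maximum is replaced by the input of a fixed policy. So a policy that is
optimal for the finite model keeps $\mathcal H$ safe with probability at least
$p^N_{{\rm safe},\delta}-N\eps\ge p^N_{\rm safe}-2N\eps$.
\end{remark}

\subsection{Gaussian Mixture Approximation}

Let $f(\cdot,q)$ be a finite linear combination of Gaussian densities, with
weights of either sign, and let
$\delta^I=\max_q\|\mathbf 1_{K_q}-f(\cdot,q)\|_1$. The approximation replaces
$\ind$ by $f$ and does not normalize:
\begin{gather*}
(\Phi^g_{y,u}\sigma)(s')=\gamma(y|s')\int_\sS\tau(s'|s,u)f(s)\sigma(s)\,ds,\\
V^*_{N,g}(\sigma)=\int_\sS f\sigma\,ds,\qquad
V^*_{n,g}(\sigma)=\max_{u\in\sU}\int_\sY V^*_{n+1,g}(\Phi^g_{y,u}\sigma)\,dy .
\end{gather*}
This is the recursion generated by the $\alpha$-function update of \cite{LO}. Let
$\sigma_{n,g}$ be the state that $\Phi^g$ produces from $\rho$.

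\begin{thm}\label{thm:mix}
Let $b=\min\{\|f\|_\infty,\,1+\phi_v^*\delta^I\}$, and compute $\sigma_n$ without
normalization ($p_i=1$). For every history and all $0\le n\le N$,
\begin{equation*}
|V_n^*(\sigma_n)-V^*_{n,g}(\sigma_{n,g})|
\le(\phi_w^*)^n\Big(\phi_0^*b^N+\phi_v^*\sum_{j=0}^{N-1}b^j\Big)\delta^I .
\end{equation*}
For $n=0$ the left side is $|p^N_{\rm safe}-V^*_{0,g}(\rho)|$.
\end{thm}

These constants differ from those of \cite[Thm.~4]{LO}, and we do not compare them
term by term. They need no bound on the $\alpha$-functions and no invertibility
of $A$ or $C$. Once $N\phi_v^*\delta^I\le1$, the error at time zero is at most
$e(\phi_0^*+N\phi_v^*)\delta^I$.

\section{Comparison of Constants and Examples}\label{sec:const}

The bound printed in \cite[Thm.~2]{LO} is
\begin{equation}\label{eq:printed}
\big[N_q\lambda\tilde\eta_n^\sigma+(N-n)N_q\beta\big]\delta,\qquad
\beta=\beta_1^xh_x+\beta_2^x+\beta_1^yh_y+\beta_2^y .
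\end{equation}
Here $\tilde\eta_n^\sigma$ is $\eta_n^\sigma$ with $N_q\lambda$ in place of
$\kappa$, and $\beta_2^x=\phi_v^*\max_q\|A(q)\|$. The number $\beta_1^x$ is the
largest volume of the $\|\sV\|^{1/2}$-neighborhood of the image of a cell under
$A(q)$. The numbers $\beta_1^y,\beta_2^y$ use $C$, $\sW$ and $\phi_w^*$ instead.
The proof in \cite{LO} ends with $\beta+h_q$ in place of $\beta$. Theorem
\ref{thm:main} recovers that bound under the following conditions, of which only
the first is relevant at time zero.

\begin{prop}\label{prop:const}
(i) We have $\eps\le N_q(\beta+h_q)\delta$ if $m=l=1$, and more generally whenever
the estimates of \cite[Lemmas 3, 4]{LO} hold.
(ii) We have $\eta_n^\sigma\le\tilde\eta_n^\sigma$ if $N_q\lambda\ge1$ or
$\phi_v^*\le1$.
(iii) If $\lambda\phi_v^*\ge2$, the bound in Lemma \ref{lem:filter}(b) is at most
$N_q\lambda\eta_n^\sigma\delta$.
\end{prop}

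The next examples show why \eqref{eq:printed} has to be changed. They are not
used in any proof. Each has one input, identity covariances, $\bar x=0$, $l=1$,
and the smallest Lipschitz constants.

\emph{1) The term $h_q$ is needed.} Take $m=N=1$, two modes, $A=C=g=0$ and
$K=[0,1]\times\{q_1\}$. Start in mode $q_1$, let $T_q(q_1|s,u)=x$ for
$x\in[0,1]$, and represent intervals by their left endpoints. Then $\beta=0$, but
the error at time zero is
$\int_0^1\phi(t)\,dt\int_0^1(x-\xi(x))\phi(x)\,dx>0$.

\emph{2) The constant $\beta$ fails in high dimension.} Take $N=N_q=1$, $C=0$,
$A=\mathrm{diag}(1,0,\dots,0)$ and $g=(-1,0,\dots,0)^T$. Let
$K=[0,1]\times[-M,M]^{m-1}$, where the cube has standard Gaussian mass
$\theta\ge1/2$. Cut $[0,1]$ into intervals of length $h$ and the cube into sets of
diameter at most $h$, so that $\delta\le2h$. Choose representatives that round
the first coordinate down. The function $G(t)=\int_{1-t}^{2-t}\phi$ has $G'>0$ on
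$[0,1]$, and the error at time zero is
\begin{equation*}
\theta^2\int_0^1\big(G(t)-G(h\lfloor t/h\rfloor)\big)\phi(t)\,dt
\ge\frac{\phi(1)\min_{[0,1]}G'}{16}\,\delta .
\end{equation*}
However, $h_q=0$, $\beta_1^x\le3\cdot2^{m-1}$ and
$h_x\le\beta_2^x=(2\pi)^{-m/2}$, so $\beta\to0$ as $m\to\infty$. The cause is a
passage to a radial integral, without its Jacobian, in the proof of
\cite[Lemma 3]{LO}.

\emph{3) The factor $\kappa$ cannot be replaced by $N_q\lambda$.} Take $m=N_q=1$,
$A=g=0$, $C=1$ and $K=[0,1]$, with right endpoints as representatives. Let every
observation be $0$. Put $\omega=\int_0^1\phi(x)^2dx$ and
$\hat\omega=\int_0^1\phi(\xi(x))\phi(x)\,dx<\omega$, and use
$p_i=\hat p_i=\omega$. The error at time $N$ is
$(1-(\hat\omega/\omega)^N)\int_0^1\phi$. It exceeds $\lambda c\delta/\omega$ if we
choose $\delta$ small and then $N$ large. Now rescale $x$ by $t>0$. The error,
$r_i$ and $\lambda c\delta$ do not change, while $\lambda$ becomes $t$. As
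$t\to0$, \eqref{eq:printed} at $n=N$ tends to $\lambda c\delta/\omega$, and so
falls below the error.

\emph{4) Normalizers matter.} With one mode and $A=C=0$ we have $c=\eps=0$, yet the
two values at time one are in the ratio $\hat p_0:p_0$. A bound valid for
arbitrary normalizers must therefore account for their difference.

\section{Conclusion}\label{sec:conc}

Without normalization, the safety problem and its two approximations are the same
recursion with different kernels. One induction then bounds the value error by
the $L^1$ errors in the kernel and in the information state. For the finite state
approximation, the Gaussian model enters the bound on the safety probability only
through a one-dimensional integral, and the resulting constant $L$ carries no
explicit factor depending on the dimension.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:comp}]
We drop the subscripts $y,u$. By Tonelli's theorem, every kernel satisfies
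$\int\|\Psi\mu\|_1dy\le\|k\|_*\|\mu\|_1$. Since
$\Psi\mu-\hat\Psi\hat\mu=\hat\Psi(\mu-\hat\mu)+(\Psi-\hat\Psi)\mu$, it follows that
\begin{equation*}
\int_\sY\|\Psi\mu-\hat\Psi\hat\mu\|_1\,dy\le b\|\mu-\hat\mu\|_1+\eps\|\mu\|_1 .
\end{equation*}
The claim is clear for $n=N$. If it holds at $n+1$, then with $t=N-n-1$,
\begin{align*}
|J_n(\mu)-\hat J_n(\hat\mu)|
&\le\max_u\int_\sY\Big(b^t\|\Psi\mu-\hat\Psi\hat\mu\|_1
+\eps\|\Psi\mu\|_1\sum_{j<t}b^j\Big)dy\\
&\le b^{t+1}\|\mu-\hat\mu\|_1+\eps\|\mu\|_1\sum_{j\le t}b^j .
\end{align*}
For a single kernel, the same step shows that $J_n$ is Lipschitz with $J_n(0)=0$,
so the integrals in \eqref{eq:J} exist.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:filter}]
(a) Let $\mu_i=\ind\sigma_i$ and $\hat\mu_i=\ind\hat\sigma_i$, so that
$p_i\mu_{i+1}=\Psi\mu_i$ and $\hat p_i\hat\mu_{i+1}=\hat\Psi\hat\mu_i$. If
$p_i\ge\hat p_i$, then
\begin{equation*}
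\mu_{i+1}-\hat\mu_{i+1}=r_i\big[\hat\Psi(\mu_i-\hat\mu_i)+(\Psi-\hat\Psi)\mu_i
-(p_i-\hat p_i)\hat\mu_{i+1}\big].
\end{equation*}
Otherwise the same identity holds with $\mu_{i+1}$ in the last term. We have
$\int\hat k\,ds'\le\kappa\phi_w^*$. Changing one factor at a time gives
$|k-\hat k|\le c\delta$, and $K$ has measure at most $N_q\lambda$. Hence
$E_{i+1}\le r_i(\kappa\phi_w^*E_i+N_q\lambda c\delta+|p_i-\hat p_i|)$. Iterate
from $E_0=0$.

(b) Let $F_i$ and $\hat F_i$ be the posterior densities of $(s_0,\dots,s_i)$ in the
two systems, and put $d_i=\|F_i-\hat F_i\|_1$. Restricting to safe paths and
taking the last marginal gives $\mu_n$ and $\hat\mu_n$, so $E_n\le d_n$. Write
$\hat\tau,\hat\gamma$ for the rounded densities. If $p_i\ge\hat p_i$, Bayes' rule
gives
\begin{equation*}
F_{i+1}-\hat F_{i+1}\le r_i(F_i\tau\gamma-\hat F_i\hat\tau\hat\gamma)
\le r_i\big[h_y\delta\,F_i\tau+\phi_w^*(F_i\tau-\hat F_i\hat\tau)^+\big].
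\end{equation*}
The $L^1$ distance between two probability densities is twice the integral of the
positive part of their difference. Also
$\|F_i\tau-\hat F_i\hat\tau\|_1\le d_i+\eps_\tau$. Thus
$d_{i+1}\le r_i(2h_y\delta+\phi_w^*\eps_\tau+\phi_w^*d_i)$. The case
$p_i<\hat p_i$ is symmetric. Iterate from $d_0=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gauss}]
Put $d=\|\mathcal P^{-1/2}(a-a')\|$. After whitening and a rotation,
\begin{equation*}
\|\phi(\cdot\,;a,\mathcal P)-\phi(\cdot\,;a',\mathcal P)\|_1
=\int_{\mathbb R}|\phi(t)-\phi(t-d)|\,dt\le d\int_{\mathbb R}|\phi'|
=\sqrt{2/\pi}\,d .
\end{equation*}
Apply this to the Gaussian factors of $\tau$ and $\gamma$, and average over $T_q$
and $Y_q$. Rounding the argument of $T_q$ adds at most $N_qh_q\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $\hat k$ from \eqref{eq:khat}. Since $J_n(t\mu)=tJ_n(\mu)$ for $t\ge0$, and
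likewise for $\hat J_n$, the normalizer in \eqref{eq:Phi} cancels the one in
\eqref{eq:V}. Together with \eqref{eq:cells}, this gives
\begin{equation}\label{eq:ident}
V_n^*(\sigma)=J_n(\ind\sigma),\qquad
V^*_{n,\delta}([\hat\sigma])=\hat J_n(\ind\hat\sigma).
\end{equation}
Both kernels have norm at most one. Rounding first in $\tau$ and then in $\gamma$
gives $\|k-\hat k\|_*\le\eps_\tau+\eps_\gamma$. Lemma \ref{lem:comp} with $b=1$ is
now \eqref{eq:main}, and Lemmas \ref{lem:filter} and \ref{lem:gauss} give
\eqref{eq:time}.

For \eqref{eq:zero}, take $n=0$ and $\sigma=\hat\sigma=\rho$. It remains to recall
why these values are the safety probabilities. Under a policy, the probability
of safety is the integral of $\Psi_{y_N,u_{N-1}}\cdots\Psi_{y_1,u_0}(\ind\rho)$
over $s_N$ and $y_1,\dots,y_N$. Maximizing over $u_{N-1},\dots,u_0$ in turn is the
recursion \eqref{eq:J}, and the first maximizer in the finite set $\sU$ is a
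measurable choice. By \eqref{eq:cells}, the same holds for the finite model with
$\hat\Psi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:mix}]
Take $\hat k=f(s')\gamma(y|s')\tau(s'|s,u)$, so that
$V^*_{n,g}(\sigma)=\hat J_n(f\sigma)$. We have
$\int|\ind-f|\,\tau\,ds'\le\phi_v^*\delta^I$, and hence $\int|f|\,\tau\,ds'\le b$.
Thus $\|k-\hat k\|_*\le\phi_v^*\delta^I$ and $\|\hat k\|_*\le b$.

Let $\mu_n=\ind\sigma_n$ and $\hat\mu_n=f\sigma_{n,g}$. Then
$\|\mu_0-\hat\mu_0\|_1\le\phi_0^*\delta^I$. Since $\gamma\le\phi_w^*$, we have
$\|\mu_n\|_1\le(\phi_w^*)^n$ and
$\|\mu_{n+1}-\hat\mu_{n+1}\|_1\le
\phi_w^*(b\|\mu_n-\hat\mu_n\|_1+\phi_v^*\delta^I\|\mu_n\|_1)$. Therefore
\begin{equation*}
\|\mu_n-\hat\mu_n\|_1\le(\phi_w^*)^n
\Big(\phi_0^*b^n+\phi_v^*\sum_{j<n}b^j\Big)\delta^I .
\end{equation*}
Substitute into Lemma \ref{lem:comp} and use the first identity in
\eqref{eq:ident}.
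\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:const}]
The cited estimates say that moving $x$ within a cell changes the Gaussian
factors of $\tau$ and $\gamma$ by at most $(\beta_1^xh_x+\beta_2^x)\delta$ and
$(\beta_1^yh_y+\beta_2^y)\delta$ in $L^1$. When they hold, the last two sentences of
the proof of Lemma \ref{lem:gauss} give $\eps\le(\beta+N_qh_q)\delta$.

Differentiating the Gaussian factor of $\tau$ shows that
$h_x\ge e^{-1/2}\phi_v^*a_v$. For $m=1$ we also have $\beta_1^x\ge2\sV^{1/2}$ and
$\beta_2^x=a_v/\sqrt{2\pi}$, so
\begin{equation*}
\beta_1^xh_x+\beta_2^x\ge(2e^{-1/2}+1)\,a_v/\sqrt{2\pi}\ge\sqrt{2/\pi}\,a_v .
\end{equation*}
The same holds for $\gamma$ when $l=1$, which proves (i). Under either condition in
(ii), $\kappa\le N_q\lambda$. In (iii), $\kappa=1$ and
$\lambda h_x\ge2e^{-1/2}a_v\ge\sqrt{2/\pi}\,a_v$. Lemma \ref{lem:gauss} then gives
$2h_y\delta+\phi_w^*\eps_\tau\le N_q\lambda c\delta$, term by term.
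\end{IEEEproof}

\end{document}
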